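# On the Existence and Topology of Fully Mixed Nash Equilibria for Planar Full-Duplex Aloha Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— Munari, Douros and Mähönen characterised the symmetric mixed Nash equilibria (MNE) at which two full-duplex Aloha pairs on a grid are indifferent among all their actions. We study the same game for $n$ pairs placed anywhere in the plane. Their cost conditions generalise to necessary conditions for every placement, which are also sufficient for node-transitive ones. For generic placements and path-loss exponents, the fully mixed MNE, if any, form a manifold of dimension $n$. We then determine which homotopy types the set of fully mixed MNE can have. For path-loss exponent above 2, decoding threshold at least 1, and proportional costs in an explicit range, every finite simplicial complex occurs up to homotopy on an open set of placements. For exponent 4 and fixed rational parameters in the same range, deciding whether a fully mixed MNE exists is NP-hard.

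## I. INTRODUCTION

A pair of in-band full-duplex (FD) terminals can stay silent, open a half-duplex (HD) link in either direction, or use both directions at once. Munari, Douros and Mähönen [1] asked when selfish pairs contending via slotted Aloha find all four options equally attractive. For two pairs on a rectangle, their main theorem shows that the FD cost must be a specific multiple of the HD cost, and that the latter must lie in a given interval. The symmetric equilibria then form a segment.

This article keeps the physical model and the two network-wide costs of [1], and removes the restrictions on size, geometry and symmetry of play. Theorem 1 gives necessary cost conditions for all networks, proves them sufficient for node-transitive ones, and finds the generic dimension of the equilibrium set. Our main result, Theorem 2, shows that under the parameter conditions (4) the fully mixed equilibria realise, up to homotopy, exactly the finite simplicial complexes. Theorem 3 shows that, for path-loss exponent 4 and rational parameters satisfying (4), their existence is NP-hard to decide.

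Among related access games, Afifi *et al.* [2] treat duplex mode selection as a Bayesian game. For HD Aloha, equilibria are known in closed form on a collision channel [3] and, under symmetric play, in Poisson networks [4]. The idea that equilibrium sets can have arbitrary shape is due to Datta [5], who realised every real algebraic variety as the set of fully mixed equilibria of some game; see also [6], [7]. Those constructions choose the payoffs freely. Here only node positions can be chosen, and every pair interferes with every other. Encoding hard problems in planar interference goes back to the scheduling results of [8]. We are not aware of earlier results of either kind for the game of [1].

## II. SYSTEM MODEL AND PRELIMINARIES

A *placement* consists of $n\ge2$ pairs $(A_i,B_i)$ in the plane, with all nodes distinct and a common link length, taken as unity. As in [1], powers are equal, fading is Rayleigh, $\alpha$ is the path-loss exponent and $\theta$ the decoding threshold. A packet survives noise with probability $\varphi\in(0,1]$. This probability is multiplied by $\beta\in(0,1]$ if the receiver is also transmitting, and by

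$$\iota(d)=\frac{d^\alpha}{d^\alpha+\theta}$$

for each transmitter of another pair at distance $d$ from the receiver.

Pair $j$ independently draws an action from $\{w,t_A,t_B,t_{fd}\}$ (wait, $A_j$ sends, $B_j$ sends, both send) with probabilities $\pi_j=(\pi_{j,w},\pi_{j,A},\pi_{j,B},\pi_{j,fd})$. For a node $x$ of pair $i$, let $q(x)=\prod_{j\ne i}s_j(x)$, where

$$s_j(x)=\pi_{j,w}+\iota(|A_j-x|)\pi_{j,A}+\iota(|B_j-x|)\pi_{j,B}+\iota(|A_j-x|)\iota(|B_j-x|)\pi_{j,fd}.$$

Utility is throughput minus cost:

$$\begin{aligned}U_i(w)&=0,&U_i(t_A)&=\varphi q(B_i)-c_{hd},\\U_i(t_B)&=\varphi q(A_i)-c_{hd},&U_i(t_{fd})&=\beta\varphi[q(A_i)+q(B_i)]-c_{fd}.\end{aligned}\tag{1}$$

A profile is an *equalising* MNE if these four values coincide for every $i$. This is the condition solved in [1] under the name of MNE without strictly dominated actions. The *fully mixed* MNE are the equalising ones with all probabilities positive, and $\mathcal E$ denotes their set. We put $\gamma=c_{hd}/\varphi$.

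We need one perturbation tool. Let $\Omega$ be a compact convex polytope with interior $\Omega^\circ$, taken in its affine hull. A smooth map $F:\Omega\to\mathbb R^M$ is *regular* if, at each zero $z\in\Omega$, the derivative $DF(z)$ is onto and annihilates $z'-z$ for some $z'\in\Omega^\circ$. This is the Mangasarian–Fromovitz condition. It is preserved when $F$ is multiplied by a smooth invertible matrix function. Write $Z(F)=F^{-1}(0)\cap\Omega^\circ$. The following is a variant of the stability theorem in [9].

*Lemma 1:* If $F$ is regular, every smooth $\tilde F$ sufficiently $C^1$-close to $F$ is regular, and $Z(\tilde F)$ is homotopy equivalent to $Z(F)$.

*Proof:* Let the affine inequalities $\ell_i\ge0$ define the facets of $\Omega$. By compactness, there is $c>0$ such that, for all $\tilde F$ in a $C^1$-ball around $F$ and all zeros $z$ of $\tilde F$, the regularity condition holds with $\ell_i(z')\ge c$ for every $i$.

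Put $\Lambda=\prod_i\ell_i$. At $z\in Z(\tilde F)$, the derivative of $\log\Lambda$ along $z'-z$ is $\sum_i(\ell_i(z')/\ell_i(z)-1)$. It is positive whenever $\Lambda(z)\le\Lambda_0$, for some $\Lambda_0>0$ independent of $\tilde F$. The proper function $\Lambda:Z(\tilde F)\to(0,\infty)$ thus has no critical value in $(0,\Lambda_0]$. Hence $Z(\tilde F)$ deformation retracts onto the compact manifold with boundary $Z(\tilde F)\cap\{\Lambda\ge\Lambda_0\}$. By Ehresmann's fibration theorem, these manifolds are diffeomorphic along the segment from $F$ to $\tilde F$. ∎

## III. MIXED NASH EQUILIBRIA

Let $\iota_*=\max_x\prod_{x'}\iota(|x-x'|)$, where $x'$ ranges over the nodes outside the pair of $x$. A placement is *node-transitive* if the isometries permuting its pairs act transitively on its nodes. Examples are the grid of [1] and rings of $n$ equally spaced chords of a circle.

*Theorem 1:*

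(a) An equalising MNE exists only if

$$c_{fd}=2\beta c_{hd},\qquad\varphi\iota_*\le c_{hd}\le\varphi.\tag{2}$$

A fully mixed one requires both inequalities to be strict. Under (2), the equalising MNE are the solutions of

$$q(x)=\gamma\quad\text{for all }2n\text{ nodes }x.\tag{3}$$

(b) For node-transitive placements, (2) is also sufficient, and $\mathcal E$ is infinite when the inequalities are strict.

(c) Let $c_{fd}=2\beta c_{hd}$. For almost every placement, every $\theta,\gamma>0$, and all but finitely many $\alpha>0$, the set $\mathcal E$ is empty or a smooth manifold of dimension $n$.

*Proof:* (a) The equalities $U_i(t_A)=U_i(t_B)=0$ amount to (3), and then $U_i(t_{fd})=2\beta c_{hd}-c_{fd}$. Moreover $\prod_{x'}\iota(|x-x'|)\le q(x)\le1$, strictly so at fully mixed profiles.

(b) Let every pair play $(1-2k-f,k,k,f)$. By transitivity, $q(x)$ does not depend on $x$. It equals $1$ at $(k,f)=(0,0)$ and $\iota_*$ at $(0,1)$. Join these two points by infinitely many otherwise disjoint paths through the interior of the triangle of admissible $(k,f)$, and apply the intermediate value theorem on each.

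(c) We use Sard's theorem, in the manner of [10]. First regard the numbers $\iota_{xx'}=\iota_{x'x}\in(0,1)$, for nodes in different pairs, as free parameters. We claim that $(\pi,\iota)\mapsto q$ is a submersion at fully mixed $\pi$.

Suppose $\sum_x\lambda_x\,dq(x)=0$ with $\lambda\ne0$. The parameter $\iota_{xx'}$ enters only $q(x)$ and $q(x')$, with positive derivatives. So $\lambda_x$ and $\lambda_{x'}$ both vanish or have opposite signs, and consequently no entry vanishes. For $n\ge3$, three nodes from different pairs give a contradiction. For $n=2$, the entries $\lambda_{A_1},\lambda_{B_1}$ have the same sign. Moving mass from $\pi_{2,fd}$ to $\pi_{2,w}$ raises $q(A_1),q(B_1)$ and changes nothing else, again a contradiction.

Hence the parameters for which $(\gamma,\dots,\gamma)$ is a critical value of $\pi\mapsto q$ on fully mixed profiles form a null set. Being semialgebraic, this set lies in the zero set of a nonzero polynomial in the variables $\iota_{xx'}/(1-\iota_{xx'})$. For a placement, these variables equal $|x-x'|^\alpha/\theta$. If the numbers $\log|x-x'|$ are linearly independent over $\mathbb Q$, the polynomial becomes a sum of real exponentials in $\alpha$ with distinct exponents, which has finitely many zeros. For all other $\alpha$, the set $\mathcal E$ is a regular level set of dimension $3n-2n$.

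Finally, a rational dependence equates two monomials in disjoint sets of squared distances. This is an analytic equation on the connected manifold $(\mathbb R^2\times S^1)^n$. It fails where exactly one of the distances involved is zero, so it holds only on a null set. There are countably many such equations. ∎

For the grid, $\iota_*=\iota_c\iota_f$ in the notation of [1], and (2) reduces to the conditions found there. The proof of (b) also extends [1, Theorem 2] to every node-transitive placement. Indeed, each common strategy $(1-2k-f,k,k,f)$, including the one with the largest throughput, is an MNE for $c_{hd}=\varphi q$ and $c_{fd}=2\beta c_{hd}$.

### A. On the Topology of the Set of MNE

For two pairs, (3) is linear and $\mathcal E$ is convex. To describe larger networks, we fix from now on any parameters with

$$\alpha>2,\qquad\theta\ge1,\qquad\frac1{1+2^\alpha\theta}<\gamma<1,\qquad c_{fd}=2\beta c_{hd}.\tag{4}$$

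For the values $\alpha=3.5$, $\theta=4$ used in [1], this covers $0.022\,\varphi\le c_{hd}<\varphi$.

*Theorem 2:* Assume (4). For every nonempty finite simplicial complex $X$, there are an $n$ and a nonempty open set of placements of $n$ pairs on which $\mathcal E$ is a smooth $n$-manifold homotopy equivalent to $X$.

No other homotopy type is possible for a nonempty $\mathcal E$, since every semialgebraic set is homotopy equivalent to a finite complex [11, Ch. 9].

We build the network from three kinds of small *cells*. The *activity* $m$ of a pair or cell is its expected number of transmitting nodes. For a nonnegative vector $\xi$, let $|\xi|$ be the sum of its entries.

A *grid cell* is the rectangle of [1], with spacing $\kappa>0$ so small that $\iota_c\iota_f<\gamma$. Here $\iota_c=\iota(\kappa)$ and $\iota_f=\iota(\sqrt{1+\kappa^2})$. Its *internal equations* are (3) for the isolated cell. These four independent linear equations say that, for $j=1,2$,

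$$\pi_{j,A}=\pi_{j,B}=:k_j,\qquad(2-\iota_c-\iota_f)k_j+(1-\iota_c\iota_f)\pi_{j,fd}=1-\gamma.$$

It follows that

$$m=m_*-\xi_1-\xi_2,\qquad m_*=\frac{4(1-\gamma)}{1-\iota_c\iota_f},\qquad\xi_j=\frac{2(1-\iota_c)(1-\iota_f)}{1-\iota_c\iota_f}\,k_j.$$

The probabilities $\pi_{j,w},\pi_{j,fd}$ are positive for $|\xi|\le\rho_0$, where $\rho_0>0$ is a small constant.

A *cross cell* has a vertical pair $A_0=(0,\frac12)$, $B_0=(0,-\frac12)$ and two horizontal pairs $A_j=(-\frac12,0)$, $B_j=(\frac12,0)$, $j=1,2$. The coinciding nodes will be separated later. The equations (3) at $A_0$ and $B_0$ are identical, which leaves five internal equations. With $\nu=\iota(1/\sqrt2)$, define

$$S_j=\pi_{j,w}+\nu(\pi_{j,A}+\pi_{j,B})+\nu^2\pi_{j,fd},\qquad\psi=\frac{\pi_{1,A}+\pi_{1,B}+2\nu\pi_{1,fd}}{S_1}.$$

This cell supplies curvature of both signs, as proved in Appendix I.

*Lemma 2:* The five equations have independent differentials at their solutions. There are numbers $\psi_+,\psi_-$ and, for small $\rho_0$, a smooth function $g$ on the intervals $I_\pm=[\psi_\pm-\rho_0,\psi_\pm+\rho_0]$ such that:

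- $g''>0$ on $I_+$ and $g''<0$ on $I_-$.
- Every solution with $\psi\in I_\pm$ has $m\le g(\psi)$.
- Those with $m\ge g(\psi)-\rho_0$ have smooth coordinates $(\psi,\xi)$, ranging over $\psi\in I_\pm$, $\xi\in\mathbb R^3_{\ge0}$, $|\xi|\le\rho_0$, in which $m=g(\psi)-|\xi|$. Each probability is either positive throughout or a positive smooth multiple of one $\xi_i$, and each $\xi_i$ occurs in this way.

A *probe* has two pairs, whose geometry and a constant $\pi^*\in(0,1)$ are specified in Appendix II. Its variables are $\pi_{1,A},\pi_{2,A}\in[0,(1+\pi^*)/2]$ and a vector $\xi\in\mathbb R^4_{\ge0}$ with $|\xi|\le2$, whose entries are rescaled copies of $\pi_{j,B},\pi_{j,fd}$. Its internal equations are defined to be $\pi_{1,A}=\pi_{2,A}=\pi^*$ and $|\xi|=1$.

A *circuit* is a finite list of cells with their internal equations and the following *coupling equations*:

- $\ell=0$ for each probe, where $\ell$ is a chosen affine function of the activities of grid and cross cells;
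- $\ell=\psi$ for each cross cell, where $\ell$ is a chosen affine function of the activities of grid cells.

The residuals of all these equations form a map $F$ on the product of the cells' domains.

A *relay* consists of one grid cell and one probe, with their internal equations and the requirement that the grid cell have activity $\bar m=m_*-\rho_0/2$. Its residual map is regular, and its interior zeros form a product of open simplices. Appendix II proves that every circuit can be approximated by a real network.

*Lemma 3:* To any circuit one can append finitely many relays, obtaining a residual map $F^+$ on a polytope $\Omega$, so that for every small $\epsilon>0$ there is a placement with the following properties.

- Rescaling the probe variables identifies $\Omega$ with a set of profiles containing all solutions of (3). A solution is fully mixed exactly when it lies in $\Omega^\circ$.
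- For a smooth invertible matrix function $R_\epsilon$ on $\Omega$, the map $F_\epsilon=R_\epsilon\cdot(q(x)-\gamma)_x$ satisfies $\|F_\epsilon-F^+\|_{C^1}=O(\epsilon^{1/(\alpha+1)})$.

*Proof of Theorem 2:* **Step 1: a circuit for a quadratic inequality.** Let $\Sigma$ be the simplex of probability vectors $p\in\mathbb R^J$. Consider

$$Q(p)=Q_0+\sum_le_l\lambda_l(p)^2,$$

with signs $e_l=\pm1$ and linear forms $\lambda_l$. We assume the sum has at least one term, adding $\lambda_l=0$ if needed. Let $\psi_l^0$ be $\psi_+$ or $\psi_-$ according to $e_l$, and let $\chi_l=2/|g''(\psi_l^0)|$.

Fix a small $\rho>0$. Take $J$ grid cells with activities $m_i$, and put $p_i=(m_*-m_i)/\rho$. Take one cross cell for each $l$, with activity $m'_l$, and two probes. The coupling equations are

$$\sum_ip_i=1,\qquad\psi_l=\psi_l^0+\rho\lambda_l(p),\tag{5}$$

$$\rho^2Q_0+\sum_l\chi_l\big[m'_l-g(\psi_l^0)-\rho g'(\psi_l^0)\lambda_l(p)\big]=0.\tag{6}$$

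Define $\rho^2Q_\rho(p)$ as the left side of (6) with $m'_l$ replaced by $g(\psi_l^0+\rho\lambda_l(p))$. By Taylor's theorem, $Q_\rho=Q+O(\rho)$ in $C^1(\Sigma)$.

At any zero of $F$ we have $p\in\Sigma$, hence $\psi_l\in I_\pm$ and $m'_l\le g(\psi_l)$. By (6), each gap $g(\psi_l)-m'_l$ is $O(\rho^2)$. The coordinates $\xi^{(l)}$ of Lemma 2 therefore apply, and (6) reads

$$\sum_l\chi_l|\xi^{(l)}|=\rho^2Q_\rho(p).\tag{7}$$

Thus $Z(F)$ is homeomorphic to the product of $\{p\in\Sigma^\circ:Q_\rho(p)>0\}$ with open simplices.

**Step 2: regularity.** On the solution manifold of the internal equations, differentiate (5) and (6) with respect to one grid coordinate, the $\psi_l$, and one entry of $\xi^{(1)}$. The result is block triangular, with three invertible diagonal blocks. So $DF$ is onto at every zero.

Suppose in addition that

$$\text{each zero }p\in\Sigma\text{ of }Q_\rho\text{ admits }p'\in\Sigma^\circ\text{ with }\nabla Q_\rho(p)\cdot(p'-p)>0.\tag{8}$$

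Then we can find a kernel vector of $DF$ that raises every vanishing coordinate $\xi$. Move the probe coordinates towards the centres of their simplices, and the grid coordinates towards a positive point over $p'$. If $Q_\rho(p)>0$, any $p'\in\Sigma^\circ$ will do: raise the vanishing cross coordinates and balance (7) with a positive one. If $Q_\rho(p)=0$, choose $p'$ by (8) and raise all cross coordinates at a common rate. Hence $F$ is regular.

**Step 3: choice of $Q$.** After barycentric subdivision, $X$ is the clique complex of a graph on $J$ vertices. It is then the zero set in $\Sigma$ of $N(p)=\sum p_ip_j$, the sum running over non-edges $\{i,j\}$. Put $\tau_0=1/(4J)$ and $Q=\tau_0^2-N$. This has the required form, since $4p_ip_j=(p_i+p_j)^2-(p_i-p_j)^2$.

For $N(p)\le\tau_0^2$ and $0\le\tau\le\tau_0$, set

$$p_i^\tau=\frac{(p_i-\tau)_+}{\sum_j(p_j-\tau)_+}.$$

The denominator is at least $3/4$, and each non-edge has $\min(p_i,p_j)\le\tau_0$. While $p_i^\tau p_j^\tau$ is positive, its logarithmic right derivative is therefore at most $-1/\tau_0+8J/3<0$. So this homotopy preserves both $\{Q>0\}$ and $X$, and ends in $X$. Consequently $\{Q>0\}\simeq X$. Intersecting with $\Sigma^\circ$ only removes the boundary of a topological manifold, which preserves the homotopy type.

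The same derivative bound at $\tau=0$ gives (8) for $Q$, after moving $p'$ slightly into $\Sigma^\circ$. Condition (8) for $Q$ is exactly regularity of $(p,y)\mapsto Q(p)-y$ on $\Sigma\times[0,1]$. By Lemma 1, for small $\rho$, (8) holds for $Q_\rho$ and $\{p\in\Sigma^\circ:Q_\rho>0\}\simeq X$.

**Step 4: the network.** The maps $F$ and $F^+$ are now regular, with $Z(F^+)\simeq X$. By Lemmas 1 and 3, for small $\epsilon$ the map $F_\epsilon$ is regular and $\mathcal E=Z(F_\epsilon)\simeq X$. The map $q-\gamma$ is then regular on the whole product of strategy simplices, since all its zeros lie in $\Omega$. It depends continuously on the placement in the $C^1$ norm, so Lemma 1 provides the open set. The dimension is $3n-2n$. ∎

Thus, with the radio parameters and both costs held fixed, geometry alone can split the fully mixed MNE into any number of components, or give them any finitely presented fundamental group.

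### B. On the Complexity of Deciding Existence

The same construction shows that, unless P = NP, no efficient test extends Theorem 1(b) to all placements.

*Theorem 3:* Fix $\alpha=4$ and rational $\theta,\gamma$ satisfying (4). Given a placement with rational coordinates in binary, it is NP-hard to decide whether $\mathcal E\ne\emptyset$.

*Proof:* We reduce from deciding whether a graph $H$ on $J$ vertices has a clique of size $k$, where $2\le k\le J$. Below, "poly" denotes a polynomial bound in $J$. The Motzkin–Straus theorem [12] states that $\max_\Sigma\sum_{\{i,j\}\in H}p_ip_j=\frac12(1-1/k_H)$, where $k_H$ is the clique number. Hence

$$Q=\sum_{\{i,j\}\in H}p_ip_j-\frac12+\frac1{2k-1}$$

has maximum at least $1/(4J^2)$ if $k_H\ge k$, and at most $-1/(4J^2)$ otherwise. Build the circuit of Step 1, with $\rho=1/\mathrm{poly}$ so small that $|Q_\rho-Q|\le1/(8J^2)$. Its coefficients can be taken rational (Appendix I).

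By the last part of Appendix II, for any $\eta=1/\mathrm{poly}$ we can compute in polynomial time a rational placement whose transformed residual $\tilde F$ satisfies $\|\tilde F-F^+\|_\infty<\eta$. The number of relays is polynomial and independent of $\eta$. It remains to choose $\eta$.

Suppose $k_H<k$ and $\tilde F$ has a zero. There, every residual of $F$ is below $\eta$. The Łojasiewicz inequality [11, Sec. 2.6] states that, on a compact polytope, the distance to the nonempty zero set of a polynomial map $P$ is at most $C\|P\|^c$ for constants $C,c>0$. Apply it to each of the three fixed cell types. We obtain a point that solves all internal equations exactly, and (5), (6) up to $\eta'=\mathrm{poly}\cdot\eta^c$. At this point $p\ge0$ and $m'_l\le g(\psi_l)$. The left side of (6) is therefore at most

$$\rho^2\max_\Sigma Q_\rho+\mathrm{poly}\cdot\eta'\le-\frac{\rho^2}{8J^2}+\mathrm{poly}\cdot\eta'.$$

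For a suitable $\eta=1/\mathrm{poly}$ this is below $-\eta'$, a contradiction. So $\mathcal E=\emptyset$.

Suppose $k_H\ge k$. Choose $p\in\Sigma$ with all $p_i\ge1/\mathrm{poly}$ and $Q_\rho(p)\ge1/(16J^2)$. Split each prescribed sum of coordinates $\xi$ evenly. This gives a zero of $F^+$ at distance at least $1/\mathrm{poly}$ from the boundary of $\Omega$. The cell coordinates range over fixed compact charts, so Step 2 gives a right inverse of $DF^+$ of polynomial norm. The second derivatives of $F^+$ are polynomially bounded.

For some $\eta=1/\mathrm{poly}$, the inverse function theorem thus provides a continuous $\Phi:[-\eta,\eta]^{2n}\to\Omega^\circ$ with $F^+\circ\Phi=\mathrm{id}$. The map $y\mapsto y-\tilde F(\Phi(y))$ sends this cube into itself. At a Brouwer fixed point, $\tilde F(\Phi(y))=0$. So $\mathcal E\neq\emptyset$. ∎

## IV. CONCLUSIONS AND FUTURE WORK

The cost proportionality found in [1] is necessary for fully mixed MNE in every planar network, and the interval criterion extends to all node-transitive ones. For general placements under (4), the equilibrium set can have any finite homotopy type. For $\alpha=4$, its nonemptiness is NP-hard to decide.

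Theorems 2 and 3 concern exact equilibria, and their placements involve widely separated length scales. We leave open whether they hold when the ratio of the largest to the smallest distance is polynomial in $n$, and whether the bounds on $\alpha$, $\theta$ and $\gamma$ in (4) can be relaxed.

## APPENDIX I
### Derivation of the Cross Cell Equilibria

We prove Lemma 2. Let $\nu_1=\iota(1)$. By (4), $\nu=1/(1+2^{\alpha/2}\theta)<1/3$ and $\gamma>\nu^2$. The internal equations are

$$S_0(\pi_{j,w}+\nu_1\pi_{j,A})=S_0(\pi_{j,w}+\nu_1\pi_{j,B})=\gamma\quad(j=1,2),\qquad S_1S_2=\gamma.$$

The first four are independent. With $\sigma=\gamma/S_0$, they give

$$\pi_j=\big(\sigma-\nu_1k_j,\ k_j,\ k_j,\ 1-\sigma-(2-\nu_1)k_j\big),\qquad S_j=L-\mu k_j,$$

where $L=\nu^2+(1-\nu^2)\sigma$ and

$$\mu=\nu_1(1-\nu^2)-2\nu(1-\nu)=\nu_1(1-\nu)^2(1-2^{1-\alpha/2})>0.$$

The fifth equation has nonzero derivative in $k_1$, which proves independence. Since $k_j\ge0$, it also gives $L\ge\sqrt\gamma>\nu$.

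Put $L_0=\nu\mu/(1-\nu)^2$ and $v=(L+L_0)/S_1$. Eliminating $\pi_{1,fd}$ through $1-S_1=2(1-\nu)k_1+(1-\nu^2)\pi_{1,fd}$ yields

$$\psi=\frac{2(1-\nu)}{(1+\nu)\mu}\,(v-1-L_0),\qquad S_1=\frac{L+L_0}v,\qquad S_2=\frac{\gamma v}{L+L_0}.$$

So $(v,L,\pi_{0,A},\pi_{0,B})$ are coordinates on the solutions, and we may work with $v$ in place of $\psi$. Summing the three activities gives

$$m=M(v,L)-\frac{1-\nu}{1+\nu}(\pi_{0,A}+\pi_{0,B}),$$

$$M=\mathrm{const}-(a_1+2a_2)L+a_2(S_1+S_2)-\frac{2\gamma}{L-\nu^2}.$$

Here $a_1=4/(1-\nu^2)$ and, because $\nu<2^{1-\alpha/2}$,

$$a_2=\frac{2(1-\nu_1)}\mu=\frac{2\theta}{(1-\nu)^2(1-2^{1-\alpha/2})}>\frac2{(1-\nu)^3}.$$

For $L\ge\sqrt\gamma$ we have $L-\nu^2>(1-\nu)L$, and hence

$$\frac{2\gamma}{(L-\nu^2)^2}<a_2,\qquad\frac2{(L-\nu^2)^3}<\frac{a_2}{L^3}.\tag{9}$$

Let $v$ be near $v_0=1+L_0/\sqrt\gamma$. The constraints $k_1,k_2\ge0$ read $L\ge L_0/(v-1)$ and $L(L+L_0)\ge\gamma v$. Together they say $L\ge L_*(v)$, where $L_*(v_0)=\sqrt\gamma$. Only the first is tight at $L_*$ for $v<v_0$, and only the second for $v>v_0$. For $L\ge L_*$, (9) and $S_1\le L$ give

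$$\partial_LM=-a_1-2a_2+a_2\frac{S_1-S_2}{L+L_0}+\frac{2\gamma}{(L-\nu^2)^2}<-a_1.\tag{10}$$

Thus $m\le g:=M(v,L_*)$. At $L=L_*$ we have $\{S_1,S_2\}=\{L,\gamma/L\}$, so $g=\Gamma(L_*)$ with

$$\Gamma(L)=\mathrm{const}-(a_1+a_2)L+\frac{a_2\gamma}L-\frac{2\gamma}{L-\nu^2}.$$

By (9), $\Gamma'<0$ and $\Gamma''>0$. For $v>v_0$, the function $L_*$ is concave with positive derivative, so $g''>0$. For $v<v_0$, the variable $y=1/L_*$ is affine in $v$, and

$$\frac{d^2g}{dy^2}=-\frac{2(a_1+a_2)}{y^3}-\frac{4\gamma\nu^2}{(1-\nu^2y)^3}<0.$$

Consider now the point $v=v_0$, $L=\sqrt\gamma$, $\pi_{0,A}=\pi_{0,B}=0$. There $\sigma<1$ and

$$(1-\nu^2)(\sigma-\gamma)=(1-\sqrt\gamma)\big(\sqrt\gamma-\nu^2(1+\sqrt\gamma)\big)>0.$$

Hence $S_0\in(\nu^2,1)$, and all three pairs give positive probability to $w$ and $t_{fd}$.

Choose $\psi_+$ and $\psi_-$ to correspond to values of $v$ slightly above and slightly below $v_0$. Set

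$$\xi_1=M(v,L_*)-M(v,L),\qquad(\xi_2,\xi_3)=\frac{1-\nu}{1+\nu}(\pi_{0,A},\pi_{0,B}).$$

By (10), $\xi_1$ can replace $L$ as a coordinate, and $\xi_1\le\rho_0$ keeps $L$ near $L_*$. Exactly one $k_j=(L-S_j)/\mu$ vanishes at $L_*$. Its derivative in $L$ is positive, so it is a positive smooth multiple of $\xi_1$. Taking $\rho_0$ small proves the lemma. ∎

In the setting of Theorem 3, choose $\kappa$, $\rho_0$ and the two values of $L_*$ rational. Then $m_*$, $\psi_\pm$ and the values of $g,g',g''$ at $\psi_\pm$ are rational.

## APPENDIX II
### Derivation of the Placement

We prove Lemma 3. An $O(\cdot)$ term that depends on the profile also bounds its first derivatives with respect to the profile. Every manipulation of equations below multiplies the residual vector by a smooth invertible matrix, and $R_\epsilon$ is the product of these matrices.

*1) Interference between cells.* Each cell is assigned a *site* $z\in\mathbb R^2$ and is translated by $Dz$, where $D=\epsilon^{-6}$. Sites will be at least $\epsilon^{1/(\alpha+1)}$ apart. Define

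$$\delta=\alpha\theta D^{-\alpha-1},\qquad K(y)=\frac{y_2}{|y|^{\alpha+2}},\qquad G(z)=\sum_{z'\ne z}m_{z'}K(z'-z),$$

where $y_2$ is the vertical coordinate of $y$ and $m_{z'}$ is the activity at site $z'$. Note that $G=O(1/\epsilon)$.

For $x$ within bounded distance of $Dz$, let $e^{-h(x)}$ be the product of the $s_j(x)$ over the pairs of other cells. Consider one such pair, with activity $m_j$ and site $z'$, and put $r=D|z'-z|\ge\epsilon^{-5}$. Expanding $1-\iota(d)=\theta/(d^\alpha+\theta)$ shows that $-\log s_j=O(r^{-\alpha})$, that its spatial gradient is $O(r^{-\alpha-1})$, and that its vertical derivative is

$$\delta m_jK(z'-z)+O(r^{-\alpha-2}).$$

Since $r^{-\alpha-2}=O(\delta\epsilon^4)$, we obtain, for all profiles,

$$h=O(\epsilon^{10}),\qquad\nabla h=O(\delta/\epsilon),\qquad h(x+(0,1))-h(x)=\delta\big(G(z)+O(\epsilon^4)\big).\tag{11}$$

In particular, the equations of a grid cell are its internal ones up to $O(\epsilon^4)$.

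*2) Cross cells.* Shift pair 1 vertically by $u=-\delta\epsilon/(\sqrt2\,\iota'(1/\sqrt2))$. This separates the coinciding nodes and changes the five internal equations by $O(\epsilon^4)$. We still have $s_2(A_0)=s_2(B_0)$, while

$$\log s_1(A_0)-\log s_1(B_0)=-\sqrt2\,\iota'(1/\sqrt2)\,u\,\psi+O(u^2).$$

Take $\log q(A_0)=\log q(B_0)$ as the sixth equation. By (11), after division by $\delta$ it becomes

$$G=\epsilon\psi+O(\epsilon^4).\tag{12}$$

*3) Probes.* Start from $A_1=(-\kappa',\frac14)$, $B_1=(-\kappa',-\frac34)$, $A_2=-A_1$ and $B_2=-B_1$. Then

$$|A_1-A_2|=|A_2-B_1|=|A_1-B_2|=d_0:=\sqrt{4\kappa'^2+1/4}.$$

By (4), $\iota(1/2)<\gamma$, so we can fix a rational $\kappa'>0$ with $\iota(d_0)<\gamma$. Put $a=1-\iota(d_0)$, $a'=1-\iota(|B_1-B_2|)<a$ and $\pi^*=(1-\gamma)/a\in(0,1)$.

The probe can be *tuned* to any number $G_0=O(1/\epsilon)$. For $\{i,j\}=\{1,2\}$, rotate $B_i$ about $A_i$ until $1-\iota(|A_j-B_i|)=a/(1+u_i)$, where

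$$u_2=\frac{\gamma\delta G_0}{1-\gamma},\qquad u_1=-\frac{\gamma\delta(G_0+\epsilon^2)}{1-\gamma}.$$

Since $\kappa'>0$, this distance has nonzero derivative in the angle, so angles of size $O(\delta/\epsilon)$ suffice.

Write (3) at the nodes of pair $i$ as $1-s_j(x)=1-\gamma e^{h(x)}$. From the equation at $A_i$, subtract $1+u_i$ times the one at $B_i$. The variable $\pi_{j,A}$ cancels exactly, leaving

$$\omega_j\pi_{j,B}+\omega'_j\pi_{j,fd}=\gamma\big(e^{h(B_i)}-e^{h(A_i)}\big)-u_i\big(1-\gamma e^{h(B_i)}\big).$$

The constants $\omega_j,\omega'_j$ tend to $a-a'>0$ and $(1-a)(a-a')>0$ as $\epsilon\to0$. Define the rescaled variables by

$$(\omega_j\pi_{j,B},\ \omega'_j\pi_{j,fd})=\gamma\delta\epsilon^2(\xi_j,\xi'_j).$$

The node $B_2$ lies above $A_2$, and $B_1$ lies below $A_1$. Hence (11) turns the two equations into

$$\epsilon^2(\xi_1+\xi'_1)=G-G_0+O(\epsilon^4),\qquad\epsilon^2(\xi_2+\xi'_2)=G_0+\epsilon^2-G+O(\epsilon^4).$$

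Their sum forces $|\xi|=1+O(\epsilon^2)$ at every solution. The equations at the $A_i$ then force $\pi_{j,A}=\pi^*+O(\epsilon^4)$. So all solutions lie in the probe's domain, and they are interior exactly when $\xi>0$. On that domain $\pi_{j,w}>0$, which proves the first assertion of Lemma 3. The four equations take the form

$$\pi_{j,A}=\pi^*+O(\epsilon^4)\ \ (j=1,2),\qquad|\xi|=1+O(\epsilon^2),\qquad G=G_0+O(\epsilon^2).\tag{13}$$

*4) Choice of sites.* Put the $T$ cells of the circuit at $z_k=(k,0)$, $k=1,\dots,T$. Since $K$ vanishes on the horizontal axis, these cells contribute nothing to each other's $G$.

Let $\mathbf m$ be the vector of their activities, with each probe entry replaced by $2\pi^*$. There are a symmetric matrix $W$ and a vector $\mathbf b$ such that $(W\mathbf m+\mathbf b)_k=\ell_k$ for each probe or cross cell $k$. Indeed, the only unwanted entries that symmetry forces into these rows multiply probe entries of $\mathbf m$. Those are constants, and $\mathbf b$ absorbs them.

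Let $V(y)=(K(y-z_k))_{k\le T}$. We claim that the matrices $V(y)V(y)^{\mathsf T}$, $y_2>0$, span all symmetric matrices. Otherwise there is a symmetric $C\ne0$ with $V^{\mathsf T}CV\equiv0$. Identify $y$ with a complex number $\zeta$ and let $f_k(\zeta)=(\zeta-k)^{-1-\alpha/2}$, using the principal branch. Then

$$\sum_{j,k}C_{jk}f_j(\zeta)f_k(\zeta)f_j(\zeta')f_k(\zeta')=0\quad\text{for }\zeta'=\bar\zeta.$$

The left side is holomorphic on the product of the upper and lower half-planes, so it vanishes identically. Dividing by $f_j(\zeta)^2$ and letting $\zeta\to j$ gives $C_{jj}=0$. Dividing instead by $f_j(\zeta)$ then gives $\sum_{k\ne j}C_{jk}f_k(j+\mathrm i0)f_k(\zeta')=0$. Letting $\zeta'\to k$ yields $C_{jk}=0$, which proves the claim.

Choose a finite set $Y$ off the axis, symmetric under reflection in it, whose matrices span. Then the vectors $V(y)$, $y\in Y$, span $\mathbb R^T$ and sum to zero. Write

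$$W=\sum_{y\in Y}c_yV(y)V(y)^{\mathsf T}.$$

Mirror points give the same matrix, so we can arrange that all $|c_y|\ge1$.

For each $y\in Y$, append a relay with its grid cell at $y$ and its probe at

$$y'=y-\big(0,\ \operatorname{sgn}(c_y)|\epsilon c_y|^{1/(\alpha+1)}\big).$$

Then $K(y-y')=1/(\epsilon c_y)$. Because the $V(y)$ span and sum to zero, there are numbers $\bar m_y=\bar m+O(\epsilon^{1/(\alpha+1)})$ with

$$\sum_{y\in Y}\big[\bar m_yV(y)+2\pi^*V(y')\big]=\epsilon\mathbf b.$$

*5) Elimination.* In the equations involving $G$, the probe activities have bounded coefficients. Using (13), replace them by $2\pi^*$, at the price of an $O(\epsilon^4)$ error. With $\Delta_y=m_y-\bar m_y$, the expressions for $G$ become

$$G(z_k)=\epsilon b_k+\sum_y\Delta_yV_k(y),$$

$$G(y')=G_y+\frac{\Delta_y}{\epsilon c_y}+\sum_{\tilde y\in Y\setminus\{y\}}K(\tilde y-y')\Delta_{\tilde y}-V(y')^{\mathsf T}\mathbf m,$$

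where $G_y=O(1/\epsilon)$ is a constant. Tune the probe at $y'$ to $G_y$, and the probes of the circuit to $0$.

Multiply the last equation of (13) for each relay by $\epsilon c_y$. The coefficient matrix of the $\Delta_y$ is then $I+O(\epsilon)$. Inverting it gives the equivalent equations

$$\Delta_y=\epsilon c_yV(y')^{\mathsf T}\mathbf m+O(\epsilon^2).\tag{14}$$

These differ from the relay equations $m_y=\bar m$ by $O(\epsilon^{1/(\alpha+1)})$. Substituting (14) replaces $G(z_k)/\epsilon$ by

$$(W\mathbf m+\mathbf b)_k+O(\epsilon^{1/(\alpha+1)})=\ell_k+O(\epsilon^{1/(\alpha+1)}).$$

After division by $\epsilon$, equation (12) and the last equation of (13) therefore become $\ell_k=\psi$ and $\ell_k=0$, up to the same error. This proves Lemma 3. ∎

*6) Polynomial-time version.* Consider the setting of Theorem 3. Any linear combination of the functions $V_jV_k$, multiplied by $y_2^{-2}\prod_k|y-z_k|^{12}$, is a polynomial of degree below $12T$. If it vanishes on $\{1,\dots,12T\}^2$, it vanishes identically. We may therefore take $Y$ to be this grid together with its mirror image.

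Gaussian elimination gives the $c_y$, and a right inverse of the matrix with columns $V(y)$, with polynomially many bits. The points $z_k$ and $y$ are at least 1 apart. So every implied constant above, and the reciprocal of the required upper bound on $\epsilon$, is at most a fixed polynomial in $T$, $\max|c_y|$, $\|\mathbf b\|$ and the norm of that inverse. Some $\epsilon=2^{-\mathrm{poly}}$ thus gives $\|F_\epsilon-F^+\|_\infty<\eta/2$.

The node coordinates are obtained by rational arithmetic and by solving equations of bounded degree, so they can be computed to polynomially many bits in polynomial time. Round each $A_i$ to a rational point and each $B_i-A_i$ to a rational unit vector, within $\epsilon^{C'}$. This changes $q$ by $O(n\epsilon^{C'})$, whereas $\|R_\epsilon\|$ is at most a fixed power of $1/\epsilon$.

Keep the same $R_\epsilon$ and the same rescaling, and take the constant $C'$ large. The nodes then remain distinct, and the first three equations of (13) still confine all solutions to $\Omega$. The resulting map $\tilde F$ satisfies $\|\tilde F-F^+\|_\infty<\eta$, as required in Theorem 3.
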